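# Continuous Retractions and Selections for Parametric Monotone Weak Vector Equilibrium Problems in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric weak vector equilibrium problems in finite dimensions. The bifunction is continuous, monotone, zero on the diagonal and cone-convex in its second variable, and the compact convex feasible set depends continuously on a parameter in a locally compact set. Suppose that no solution of a linearly scalarized problem is dominated by another solution of the same problem. We construct a retraction onto the solution set that is jointly continuous in the point and the parameter. Hence the solution mapping is continuous, its values are absolute retracts, and every continuous selection on a closed set of parameters extends. The scalarized solution mappings may be multivalued and discontinuous. For semialgebraic data with $m$ criteria, the domination hypothesis can be dropped after a generic linear perturbation: a continuous selection then exists outside a closed set of codimension at least $m$, and this bound is sharp. For convex vector optimization, the hypothesis is necessary and sufficient for convergence of retractions under all strictly convex approximations.

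## 1. Introduction

Vector optimization problems, vector variational inequalities and saddle point problems with vector payoffs can all be written as vector equilibrium problems. When the data depend on a parameter $\mu$, one wants to know whether the solutions can be followed continuously.

In 2005, Cheng and Zhu [1] wrote the solution set $S(\mu)$ of a weak vector variational inequality as a union of scalarized solution sets $S_\xi(\mu)$. They deduced the lower semicontinuity of $S$ from that of each $S_\xi$. In 2008, Gong [2] carried this method over to strictly monotone equilibrium problems; see also [3]. The monotonicity assumptions were weakened in [4, 5], and a recent variant based on nonlinear scalarization is given in [6]. In 2015, Preechasilp and Wangkeeree [7] replaced strict monotonicity by monotonicity together with strict convexity. Their aims were to cover vector optimization and to allow $S_\xi(\mu)$ to be a general set.

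Two difficulties remain. First, the hypotheses of [7] still force $S_\xi$ to be a singleton at the reference parameter, and the method requires this as soon as linear perturbations are allowed (Remark 5). Second, continuity of the set $S(\mu)$ does not by itself produce a continuous solution $x(\mu)$. The values of $S$ are not convex, so Michael's convex-valued selection theorem [8] does not apply. Continuous selections for scalar variational inequalities were studied by Han and Pang [9]. For a fixed optimization problem, the objective function can be used to prove contractibility and finer properties of the efficient set [10–12]. An equilibrium problem has no objective function, and the corresponding results for merely monotone problems mainly concern connectedness; see [13].

We address both difficulties for monotone, cone-convex problems on compact convex sets in finite dimensions. If no point of any $S_\xi(\mu)$ is dominated by another point of that set, there is a jointly continuous retraction onto $S(\mu)$ (Theorem 11). Thus $S$ has the same extension property as a continuous convex-valued mapping. For semialgebraic data, the hypothesis holds on a large set after a generic linear perturbation. This gives continuous solutions outside a set of parameters whose codimension is at least the number of criteria (Theorem 14).

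The main step is an iteration that moves the weight $\xi$ together with the point, so that jumps of $S_\xi$ are crossed continuously. It resembles the proximal method of multipliers [14]. Its errors in position need not be summable, and a packing argument on the sphere shows that they do not accumulate. The passage from local to global follows the pattern of Michael's finite-dimensional theory [8]. The dimension count in Theorem 14 adapts an idea of Zajíček [15]. It is related to the theorem of Ewald, Larman and Rogers [16] and to generic results in semialgebraic optimization [17].

Section 2 fixes the setting. Section 3 contains the retraction and selection theorems, with examples on their assumptions. Section 4 shows that, in vector optimization, our hypothesis is exactly the condition for stability of retractions.

## 2. Preliminaries

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, and let $M$ be a nonempty locally compact subset of a Euclidean space. Let $C\subset Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}C$. The dual cone $C^*$ is pointed, has nonempty interior, and has the compact convex base $B_e^*=\{\xi\in C^*:\xi\cdot e=1\}$. Closed balls are written $\mathbb B(x,R)$.

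Given $A:M\rightrightarrows X$ and $f:X\times X\times M\to Y$, the parametric weak vector equilibrium problem has the solution set
$$S(\mu)=\{x\in A(\mu): f(x,y,\mu)\notin-\operatorname{int}C\ \ \forall y\in A(\mu)\}.$$
For $\xi\in C^*\setminus\{0\}$, put
$$S_\xi(\mu)=\{x\in A(\mu):\xi\cdot f(x,y,\mu)\ge0\ \ \forall y\in A(\mu)\}.$$

**Definition 1.** A mapping $g$ on a convex set is *$C$-convex* if $tg(x)+(1-t)g(y)-g(tx+(1-t)y)\in C$ for all $x,y$ and $0<t<1$. It is *$C$-strictly convex* if this vector lies in $\operatorname{int}C$ whenever $x\ne y$. A bifunction $\varphi$ is *monotone* if $\varphi(x,y)+\varphi(y,x)\in-C$, and *strictly monotone* if moreover this sum lies in $-\operatorname{int}C$ for $x\neq y$. For scalar functions, $C=[0,\infty)$.

We use the following conditions:

(i) $A$ is continuous, with nonempty compact convex values;

(ii) $f$ is continuous, and $f(x,x,\mu)=0$ for $x\in A(\mu)$;

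(iii) $f(\cdot,\cdot,\mu)$ is monotone on $A(\mu)$ for each $\mu$;

(iv) $f(x,\cdot,\mu)$ is $C$-convex on $A(\mu)$ for each $\mu$ and each $x\in A(\mu)$.

**Lemma 2** (see [18]). *Let $K$ be nonempty, compact and convex. Let $\varphi:K\times K\to\mathbb R$ be continuous, monotone, zero on the diagonal and convex in its second variable. Then*
$$\{x\in K:\varphi(x,y)\ge0\ \ \forall y\in K\}=\{x\in K:\varphi(y,x)\le0\ \ \forall y\in K\},$$
*and this set is nonempty, compact and convex. It is a singleton if $\varphi$ is strictly monotone.*

If $K$ and $\varphi$ depend continuously on a parameter, this solution set has closed graph. A unique solution is therefore continuous in the parameter.

**Lemma 3** (see [7, Lemma 6]). *Under (i)–(iv), $S(\mu)=\bigcup_{\xi\in B_e^*}S_\xi(\mu)$.*

Under (i)–(iv), consider the locally compact space
$$P=\{(\mu,\xi,x):\mu\in M,\ \xi\in C^*\setminus\{0\},\ x\in A(\mu)\}$$
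and its subset $E=\{(\mu,\xi,x)\in P:x\in S_\xi(\mu)\}$. The gap functions
$$\gamma(\mu,\xi,x)=\max_{y\in A(\mu)}\bigl(-\xi\cdot f(x,y,\mu)\bigr),\qquad \gamma^*(\mu,\xi,x)=\max_{y\in A(\mu)}\xi\cdot f(y,x,\mu)$$
are continuous and satisfy $0\le\gamma^*\le\gamma$. By Lemma 2, both vanish exactly on $E$. The function $\gamma$ is convex in $\xi$, and $\gamma^*$ is convex in $x$.

**Definition 4.** A pair $(\mu,\xi)\in M\times(C^*\setminus\{0\})$ is *regular* if
$$f(x,z,\mu)\notin-C\quad\text{for all distinct }x,z\in S_\xi(\mu).$$

*Remark 5.* If $x,z\in S_\xi(\mu)$, monotonicity gives $\xi\cdot f(x,z,\mu)=\xi\cdot f(z,x,\mu)=0$. For $x\ne z$, this rules out strict monotonicity. It also rules out $C$-strict convexity of $f(x,\cdot,\mu)$, which would give $\xi\cdot f(x,(x+z)/2,\mu)<0$. Either assumption therefore makes $S_\xi(\mu)$ a singleton, and the pair regular.

Now let $x\ne z$ belong to $S_\xi(\mu)$, and add $t\,(z-x)\cdot(y-p)$, with $t>0$, to $\xi\cdot f(p,y,\mu)$. Taking $y=x$ shows that every solution $p$ of the new problem satisfies $(z-x)\cdot(p-x)\le0$. These solutions cannot approach $z$. So a multivalued $S_\xi$ is never lower semicontinuous under all linear perturbations.

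We also need some facts on semialgebraic sets. A set of negative dimension is empty.

**Lemma 6** (see [19] for (a)–(c) and [20] for (d)).

(a) *Sets defined by first-order formulas from semialgebraic sets are semialgebraic. Taking the closure preserves dimension.*

(b) *A semialgebraic mapping with nonempty values has a semialgebraic selection. Its domain is a finite union of semialgebraic $C^1$ manifolds on each of which the selection is continuous.*

(c) *If all fibres of a semialgebraic set over a base of dimension $d$ have dimension at most (at least) $k\geq0$, then the set has dimension at most (at least) $d+k$. In particular, the fibres of a semialgebraic set $T$ over $\mathbb R^j$ have dimension at most $\dim T-j$, except over a semialgebraic set of dimension less than $j$.*

(d) *A closed-valued semialgebraic mapping on $\mathbb R^j$ is inner and outer semicontinuous outside a semialgebraic set of dimension less than $j$.*

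## 3. Main Results

Conditions (i)–(iv) are assumed in Lemmas 7–9. We begin with the structure of a regular scalarized solution set.

**Lemma 7.** *Let $(\bar\mu,\bar\xi)$ be regular, let $\bar x\in S_0:=S_{\bar\xi}(\bar\mu)$, and put $G=f(\bar x,\cdot,\bar\mu)$. There exist a compact convex set $F$ with $\bar x\in F\subset S_0$, a linear map $b:X\to Y$ and $c>0$ with the following properties:*

(a) *$|b(z-\bar x)|\ge c|z-\bar x|$ for $z\in F$;*

(b) *$\sup\{|f(z,y,\bar\mu)-b(y-z)|:y,z\in F\cap\mathbb B(\bar x,R)\}=o(R)$ as $R\to0$;*

(c) *for all $\delta,L>0$ there is $\eta\in Y$ such that $\eta\cdot G\ge-1$ on $S_0$, $\eta\cdot G(z)\ge L$ for $z\in S_0$ with $\operatorname{dist}(z,F)\ge\delta$, and $\eta\cdot v\ge L|v|$ for $v\in C$.*

*Proof.* The set $Q=G(S_0)+C$ is convex, and regularity gives $Q\cap(-C)=\{0\}$. Let $Q'$ be the face of $Q$ that contains $0$ in its relative interior, and let $V=\operatorname{span}Q'$. Then $Q'=Q\cap V$. Since $Q'$ contains a neighborhood of $0$ in $V$, we have $V\cap C=\{0\}$.

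Suppose that $G(z)+v\in Q'$, with $z\in S_0$ and $v\in C$. This point is the midpoint of $G(z)$ and $G(z)+2v$, so both lie in $Q'$. Hence $v\in V\cap C$, that is, $v=0$.

Put $F=\{z\in S_0:G(z)\in V\}$. The preceding observation gives $G(F)=Q'$. Applied to convex combinations of values of $G$, it also shows that $F$ is convex and that $G$ is affine on $F$. Write $G(z)=b(z-\bar x)$ on $F$.

We have $0\in\operatorname{ri}G(F)=G(\operatorname{ri}F)$, and $\bar x$ is the only zero of $G$ in $S_0$. Thus $\bar x\in\operatorname{ri}F$, and $b$ is injective on $\operatorname{span}(F-\bar x)$. This proves (a).

Let $\zeta\in C^*$ and $z\in F\cap\mathbb B(\bar x,R)$. The function $y\mapsto\zeta\cdot(f(z,y,\bar\mu)-G(y))$ is convex on $F$, and its supremum norm tends to $0$ with $R$, uniformly in $z$. Since $\bar x\in\operatorname{ri}F$, its Lipschitz constant on $F\cap\mathbb B(\bar x,R)$ also tends to $0$. Comparing its values at $y$ and $z$ gives
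$$\zeta\cdot\bigl(f(z,y,\bar\mu)-b(y-z)\bigr)=o(R).$$
As $C^*$ contains a basis of $Y$, (b) follows.

For (c), let $C_1$ be the set of unit vectors of $C$, and put
$$Q_0=\operatorname{conv}(G(S_0)\cup C_1),\qquad Q_1=\operatorname{conv}\bigl(\{G(z):z\in S_0,\ \operatorname{dist}(z,F)\ge\delta\}\cup C_1\bigr).$$
These are compact convex subsets of $Q$, and the points generating $Q_1$ lie outside the face $Q'$. Therefore $0\notin(LQ_0+Q_1)/(L+1)$. Strict separation gives $\eta$ with
$$L\min_{p\in Q_0}\eta\cdot p+\min_{p\in Q_1}\eta\cdot p>0.$$
The first minimum is nonpositive, so the second is positive. Scale $\eta$ to make the second minimum equal to $L$. The first is then greater than $-1$. ∎

The next lemma deforms approximate solutions toward exact ones, without leaving a prescribed neighborhood.

**Lemma 8.** *Let $\bar w=(\bar\mu,\bar\xi,\bar x)\in E$, with $(\bar\mu,\bar\xi)$ regular, and let $\varepsilon>0$. There exist an open neighborhood $W$ of $\bar w$ in $P$ and a continuous map $H:(W\setminus E)\times[0,\infty)\to P$, preserving the component $\mu$, such that*
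$$H(w,0)=w,\qquad |H(w,t)-\bar w|<\varepsilon,\qquad \gamma(H(w,t))\le\omega\bigl(10^{-t}\gamma(w)\bigr).\tag{1}$$
*Here $\omega$ is nondecreasing and $\omega(s)\to0$ as $s\downarrow0$.*

*Proof.* We may assume that $P\cap\mathbb B(\bar w,\varepsilon)$ is compact. Take $S_0,G,F,b,c$ from Lemma 7.

*Step 1: Localization.* Put $\Lambda=10^{3^m+1}$. Choose $R\in(0,\varepsilon/2)$ so that, with $\rho=cR/(4\Lambda)$, the supremum in Lemma 7(b) is less than $\rho/40$. By compactness, there is $\delta\in(0,R)$ with $\|b\|\delta\le cR/4$ such that
$$|f(z,y,\mu)-b(y-z)|\le\rho/20\tag{2}$$
whenever $y,z\in\mathbb B(\bar x,R)$ are within distance $\delta$ of $F$ and $\mu$ is near $\bar\mu$.

Let $\Theta$ bound $|f(z,y,\mu)|$ for these arguments, and put $L=5+4(1+\Theta)/\rho$. Take $\eta$ from Lemma 7(c) for $\delta/2$ and $L$. Choose $\delta'>0$ so that $\eta\cdot G(y)>-2$ whenever $\operatorname{dist}(y,S_0)\le\delta'$. Define
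$$D=\{y\in\mathbb B(\bar x,R):\operatorname{dist}(y,F)\le\delta,\ \operatorname{dist}(y,S_0)\le\delta'\},\qquad K(\mu)=A(\mu)\cap D.$$
The set $D$ is compact and convex, with $\bar x\in\operatorname{int}D$. For $\mu$ near $\bar\mu$, the convex set $A(\mu)$ meets $\operatorname{int}D$, so $K$ is continuous there.

Take $W$ so small that these statements hold for every $w=(\mu,\xi,x)\in W$, and that
$$x\in D,\qquad |b(x-\bar x)|\le\rho,\qquad \eta\cdot f(x,y,\mu)\ge-2\quad\forall y\in D.\tag{3}$$

*Step 2: The iteration.* Let $w\in W\setminus E$. Put $\sigma=\gamma(w)$ and $\sigma_k=3\sigma10^{-k}$. Let $\Pi$ be the projection onto the closed unit ball of $Y$. Start from $\xi_0=\xi+\sigma\eta$ and $z_0=x$.

Let $z_{k+1}$ be the point $z\in K(\mu)$ satisfying, for all $y\in K(\mu)$,
$$\xi_k\cdot f(z,y,\mu)+\frac{\sigma_k}{\rho}\,\Pi\Bigl(\frac{b(z-\bar x)}\rho\Bigr)\cdot b(y-z)+\frac{\sigma_k}{40R^2}(z-\bar x)\cdot(y-z)\ge0.\tag{4}$$
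Writing $p_k=b(z_k-\bar x)$, set
$$\xi_{k+1}=\xi_k+\frac{\sigma_k}\rho\,\Pi(p_{k+1}/\rho).$$

At every stage $|\xi_k-\xi_0|\le4\sigma/\rho<L\sigma$. By the last property of $\eta$, we have $\xi_k-\xi\in C^*$, and hence $\xi_k\in C^*\setminus\{0\}$. Since $\Pi$ is a monotone operator, the bifunction in (4) is strictly monotone. By Lemma 2, all $z_k$ and $\xi_k$ are well defined and continuous in $w$.

We claim that
$$\xi_k\cdot f(z_k,y,\mu)\ge-\sigma_k\qquad\forall y\in K(\mu).\tag{5}$$
For $k=0$, this follows from (3). In (4), replacing $b(y-z)$ by $f(z,y,\mu)$ costs at most $\sigma_k/20$, by (2). Deleting the last term also costs at most $\sigma_k/20$. This proves (5) for $k+1$.

Monotonicity and (5) give
$$(\xi_l-\xi_k)\cdot f(z_k,z_l,\mu)\le\sigma_l+\sigma_k\le2\sigma_k\qquad(l>k).\tag{6}$$
In the same way, $(\xi_k-\xi)\cdot f(x,z_k,\mu)\le\sigma_k+\sigma\le4\sigma$. Consequently,
$$\eta\cdot f(x,z_k,\mu)\le4+4\Theta/\rho\le L-1.\tag{7}$$

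*Step 3: The errors do not accumulate.* We show that
$$|p_k|\le\Lambda\rho\qquad\text{for all }k.\tag{8}$$
Suppose that $|p_{k+1}|\ge\rho$, and put $u=p_{k+1}/|p_{k+1}|$. For $l>k$, we have $\xi_l-\xi_k=(\sigma_k/\rho)(u+v)$ with $|v|\le1/9$. By (2) and (6), $(u+v)\cdot(p_l-p_k)\le3\rho$. Thus
$$u\cdot p_l\le\tfrac19|p_l|+\tfrac{10}9|p_k|+3\rho.\tag{9}$$

Assume that (8) fails. For $1\le j\le3^m+1$, let $k_j$ be the first index with $|p_{k_j}|>10^j\rho$, and put $u_j=p_{k_j}/|p_{k_j}|$. By (3), $k_j\ge1$.

For $i<j$, apply (9) with $k=k_i-1$ and $l=k_j$. Since $|p_k|\le10^i\rho$ and $|p_l|>10^{i+1}\rho$, we obtain
$$u_i\cdot u_j\le\tfrac19+\tfrac19+\tfrac3{100}<\tfrac12.$$
The $3^m+1$ balls $\mathbb B(u_j,1/2)$ are therefore disjoint. They all lie in $\mathbb B(0,3/2)\subset\mathbb R^m$, which is impossible by volume. This proves (8).

*Step 4: Removal of the constraint $D$.* After shrinking $W$, all the points $z_k$ stay a fixed positive distance from $\partial D$. Otherwise, along some sequence $w\to\bar w$, suitable iterates converge to a point $z\in\partial D$. Along this sequence $\sigma\to0$, and the corresponding weights tend to $\bar\xi$. By (5) and the continuity of $K$,
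$$z\in K(\bar\mu),\qquad\bar\xi\cdot f(z,y,\bar\mu)\ge0\quad\forall y\in K(\bar\mu).$$
Also $\bar\xi\cdot f(z,\bar x,\bar\mu)\le0$, because $\bar x\in S_0$. As $\bar x\in\operatorname{int}D$, the convex function $\bar\xi\cdot f(z,\cdot,\bar\mu)$ on $A(\bar\mu)$ has the local minimum $0$ at $\bar x$. This minimum is global, so $z\in S_0$.

By (7), $\eta\cdot G(z)<L$. Hence $|z-z'|<\delta/2$ for some $z'\in F$. By (8),
$$c|z'-\bar x|\le\Lambda\rho+\|b\|\delta\le cR/2,$$
and so $|z-\bar x|<R$. All three inequalities defining $D$ are strict at $z$, a contradiction.

Since $A$ is locally bounded, there is now a fixed $\theta\in(0,1]$ such that $z_k+\theta(y-z_k)\in K(\mu)$ for every $y\in A(\mu)$. Convexity and (5) give
$$\gamma(\mu,\xi_k,z_k)\le\sigma_k/\theta.\tag{10}$$

*Step 5: Interpolation.* Put $H(w,0)=w$ and $H(w,k+1)=(\mu,\xi_k,z_k)$, and interpolate linearly in $t$. The first two statements in (1) hold if $W$ is small.

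Let $H(w,t)=(\mu,\xi',z')$. The weights at the two adjacent integer times differ from $\xi'$ by $O(10^{-t}\sigma)$. By (10), $z'$ is therefore a convex combination of two points $z$ with $\gamma(\mu,\xi',z)=O(10^{-t}\sigma)$. The constants do not depend on $w$ or $t$. Since $\gamma^*\le\gamma$ and $\gamma^*$ is convex in $x$,
$$\gamma^*(H(w,t))=O(10^{-t}\sigma).$$
On the compact set $P\cap\mathbb B(\bar w,\varepsilon)$, the continuous functions $\gamma$ and $\gamma^*$ have the same zeros. Hence $\gamma\to0$ uniformly there as $\gamma^*\to0$. This gives $\omega$. ∎

Let $U$ be a relatively open subset of $M\times(C^*\setminus\{0\})$ consisting of regular pairs, and let $P_U$ be the part of $P$ over $U$. A *correction* of a continuous map $s:N\to P_U$ is a continuous map $s':N\to P_U$ that has the same $\mu$-component as $s$ and equals $s$ on $s^{-1}(E)$. A correction of a correction is again a correction.

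**Lemma 9.** *Let $T\subset P_U$ be compact, let $k\in\mathbb N$, and let $\varepsilon>0$. There is $\delta>0$ with the following property. If $N\subset\mathbb R^k$ is compact and $s:N\to T$ is continuous with $\gamma\circ s<\delta$, then for every $\kappa>0$ there is a correction $s'$ with $|s'-s|\le\varepsilon$ and $\gamma\circ s'<\kappa$.*

*Proof.* Decrease $\varepsilon$ so that the closed $\varepsilon$-neighborhood of $T$ in $P$ lies in $P_U$.

For $\alpha>0$, cover $E\cap T$ by finitely many neighborhoods from Lemma 8, applied with $\alpha/2$. Their deformations move points by less than $\alpha$. By compactness, there is $\lambda(\alpha)>0$ with the following property: every subset of $P$ of diameter at most $\lambda(\alpha)$ that meets $T\cap\{\gamma\le\lambda(\alpha)\}$ lies in one of these neighborhoods.

Choose $\alpha_k,\alpha_{k-1},\dots,\alpha_0>0$, in this order, so that
$$\sum_{i=0}^k\alpha_i\le\varepsilon,\qquad\sum_{i<j}\alpha_i\le\lambda(\alpha_j)/3\quad(0\le j\le k).$$
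Put $\delta=\min_j\lambda(\alpha_j)/3$. Only finitely many deformations are involved. Take one function $\omega$ that serves in (1) for all of them and satisfies $\omega(t)\ge t$.

Cover $N$ by finitely many nonempty relatively open sets $O$ with $\operatorname{diam}s(O)\le\delta$, divided into families $\mathcal O_0,\dots,\mathcal O_k$ of pairwise disjoint sets. The open vertex stars in the barycentric subdivision of a fine triangulation of $\mathbb R^k$ provide such a cover. Choose continuous functions $\chi_O:N\to[0,1]$, supported in $O$, with $\max_O\chi_O=1$.

Fix $\kappa'>0$ and a continuous function $\psi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,\kappa'/2]$ and $1$ on $[\kappa',\infty)$. Starting from $s_0=s$, we construct successive corrections with $|s_{j+1}-s_j|\le\alpha_j$.

For $O\in\mathcal O_j$, the set $s(O)\cup s_j(O)$ has diameter at most $\lambda(\alpha_j)$. It therefore lies in one of the neighborhoods chosen for $\alpha_j$. Let $H_O$ be the corresponding deformation. Choose $t_j\geq 0$ with $10^{-t_j}\max_N\gamma\circ s_j\le\kappa'$. For $\nu\in O$ with $s_j(\nu)\notin E$, put
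$$s_{j+1}(\nu)=H_O\bigl(s_j(\nu),\ t_j\,\chi_O(\nu)\,\psi(\gamma(s_j(\nu)))\bigr).$$
At all other points, put $s_{j+1}=s_j$. The two cutoffs make $s_{j+1}$ continuous.

By (1), $\gamma\circ s_{j+1}\le\omega\circ\gamma\circ s_j$ everywhere. Moreover, $\gamma\circ s_{j+1}\le\omega(\kappa')$ wherever $\chi_O=1$ for some $O\in\mathcal O_j$. Every point of $N$ is of this kind for some $j$. Hence $\gamma\circ s_{k+1}$ is bounded by the $(k+1)$-st iterate of $\omega$ at $\kappa'$. This is less than $\kappa$ when $\kappa'$ is small. ∎

**Theorem 10.** *Assume (i)–(iv). Let $U\subset M\times(C^*\setminus\{0\})$ be a relatively open set of regular pairs whose sections $\{\xi:(\mu,\xi)\in U\}$ are convex. Then there is a continuous retraction $\Psi:P_U\to E\cap P_U$ that preserves the component $\mu$.*

*Proof.* We first show that every continuous map $s=(\mu,\xi,x):N\to P_U$, with $N\subset\mathbb R^k$ compact, has a correction with values in $E$.

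The set
$$T_0=\{(\mu(\nu),\xi(\nu),y):\nu\in N,\ y\in A(\mu(\nu))\}$$
is compact. Choose $\varepsilon>0$ so that its closed $\varepsilon$-neighborhood $T$ in $P$ is a compact subset of $P_U$. For $i\ge1$, take $\delta_i$ from Lemma 9 for $T$ and $2^{-i}\varepsilon$, with $\delta_i\to0$.

For $\beta>0$, replace $x(\nu)$ by the unique $z\in A(\mu(\nu))$ satisfying
$$\xi(\nu)\cdot f(z,y,\mu(\nu))+\beta\,(z-x(\nu))\cdot(y-z)\ge0\qquad\forall y\in A(\mu(\nu)).$$
This gives a correction $s_1:N\to T_0$, and $\gamma\circ s_1<\delta_1$ if $\beta$ is small. Lemma 9 then gives successive corrections with
$$|s_{i+1}-s_i|\le2^{-i}\varepsilon,\qquad\gamma\circ s_{i+1}<\delta_{i+1}.$$
They remain in $T$ and converge uniformly to a correction with values in $E$.

Now exhaust $P_U$ by compact sets $N_i\subset\operatorname{int}N_{i+1}$, and let $\Psi_0$ be the identity. We construct a correction $\Psi_i$ of $\Psi_{i-1}$ with $\Psi_i(N_i)\subset E$.

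Correct $\Psi_{i-1}$ on $N_i$ as above, and leave it unchanged on $\Psi_{i-1}^{-1}(E)$. This defines a continuous map on the closed set $N_i\cup\Psi_{i-1}^{-1}(E)$. Extend its $\xi$- and $x$-components to $P_U$ by Tietze's theorem, and project them onto $C^*$ and $A(\mu)$. The resulting continuous map $\widetilde\Psi$ takes values in $P_U$ on a neighborhood of that closed set. Choose a continuous $\chi:P_U\to[0,1]$ equal to $1$ on the closed set and to $0$ outside this neighborhood. Since the sections of $U$ are convex,
$$\Psi_i=\chi\widetilde\Psi+(1-\chi)\Psi_{i-1}$$
is the required correction.

For $j\ge i$, we have $\Psi_j=\Psi_i$ on $N_i$. Thus $\Psi=\lim\Psi_i$ is the desired retraction. ∎

We now pass from the scalarized problems to the whole solution set.

**Theorem 11.** *Assume (i)–(iv) and the following condition:*

(v) *for all $\mu\in M$, all $\xi\in C^*\setminus\{0\}$ and all distinct $x,z\in S_\xi(\mu)$, one has $f(x,z,\mu)\notin-C$.*

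*Then there is a continuous map $r:X\times M\to X$ such that*
$$r(x,\mu)\in S(\mu)\ \text{ for all }(x,\mu),\qquad r(x,\mu)=x\ \text{ if }x\in S(\mu).$$
*Consequently:*

(a) *$S$ is continuous on $M$;*

(b) *every continuous selection of $S$ on a closed subset of $M$ extends to a continuous selection on $M$, so every solution lies on a global continuous selection;*

(c) *each $S(\mu)$ is a compact absolute retract, and hence is contractible and locally contractible.*

*Proof.* After projecting onto $A(\mu)$, it is enough to define $r$ for $x\in A(\mu)$. The continuous function
$$\gamma_0(\mu,x)=\min_{\xi\in B_e^*}\gamma(\mu,\xi,x)$$
vanishes exactly on the graph of $S$, by Lemma 3. Near each point where $\gamma_0>0$, some constant $\xi\in B_e^*$ satisfies $\gamma<2\gamma_0$. Since $\gamma$ is convex in $\xi$, a partition of unity gives a continuous map $\xi(\mu,x)\in B_e^*$ on $\{\gamma_0>0\}$ with
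$$\gamma(\mu,\xi(\mu,x),x)<2\gamma_0(\mu,x).\tag{11}$$

Apply Theorem 10 with $U=M\times(C^*\setminus\{0\})$. If $x\notin S(\mu)$, let $r(x,\mu)$ be the last component of $\Psi(\mu,\xi(\mu,x),x)$. If $x\in S(\mu)$, put $r(x,\mu)=x$.

Only continuity at the graph of $S$ needs to be checked. Let $(x_j,\mu_j)\to(x,\mu)$, with $x\in S(\mu)$ and $x_j\notin S(\mu_j)$. By (11), every cluster point $\xi$ of $\xi(\mu_j,x_j)$ satisfies $(\mu,\xi,x)\in E$. The map $\Psi$ is continuous and fixes this point. Since $B_e^*$ is compact, $r(x_j,\mu_j)\to x$.

The mapping $S$ has closed graph and is locally bounded, so it is upper semicontinuous. It is lower semicontinuous because $r(x,\mu')\to x$ as $\mu'\to\mu$, for $x\in S(\mu)$. For (b), extend the given selection to a continuous map $s:M\to X$ and take $r(s(\mu),\mu)$. Statement (c) holds because $S(\mu)$ is a compact retract of $X$. ∎

*Remark 12.* By Remark 5, condition (v) follows from strict monotonicity at every parameter, and also from strict convexity at every parameter.

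If (i)–(iv) hold and (v) is known only at $\bar\mu$, then $S$ is still continuous at $\bar\mu$. Indeed, let $\bar w=(\bar\mu,\bar\xi,\bar x)\in E$. For $\mu$ near $\bar\mu$, the neighborhood $W$ of Lemma 8 contains a point $w$ over $\mu$. Either $w\in E$, or a cluster point of $H(w,t)$ as $t\to\infty$ lies in $E$. In both cases we obtain a solution near $\bar x$.

Theorem 16 of [7] is stated in topological vector spaces and imposes monotonicity only at the reference parameter, so it is not formally contained in our results.

In the next example, Theorem 11 applies although scalarized solutions jump.

*Example 13.* Let $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $M=[-1/2,1/2]$. Let $A(\mu)$ be the triangle with vertices $p=(1,0)$, $q=(0,1)$ and $(1,1)$, and put
$$f(x,y,\mu)=y-x+\mu(x_1y_2-x_2y_1)(1,1).$$
This bifunction is skew-symmetric and affine in $y$. For $\mu\ne0$, its sum around the three vertices is nonzero, so it is not of the form $g(y)-g(x)$.

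We have $f_1(q,y,\mu)=(1-\mu)y_1$ and $f_2(p,y,\mu)=(1+\mu)y_2$. Thus the weights $(1,0)$ and $(0,1)$ have the unique solutions $q$ and $p$. For a weight with positive entries, failure of regularity would give $f(x,z,\mu)=0$ with $x\ne z$. Then $z-x=t(1,1)$ and $t(1+\mu(x_1-x_2))=0$, which forces $t=0$. So (v) holds.

For $\xi=(1+\nu,1-\nu)$ with $|\nu|<1/2$, the set $S_\xi(\mu)$ is $\{q\}$ if $\mu<\nu$, the segment $[p,q]$ if $\mu=\nu$, and $\{p\}$ if $\mu>\nu$.

We next drop condition (v). For an $m\times n$ matrix $a$, put
$$f^a(x,y,\mu)=f(x,y,\mu)+a(y-x).$$
This perturbation preserves (i)–(iv) and adds no strict convexity or strict monotonicity. Denote its solution sets by $S^a$ and $S^a_\xi$. Put $\Omega=\operatorname{int}C^*$ and $S^a_+(\mu)=\bigcup_{\xi\in\Omega}S^a_\xi(\mu)$.

**Theorem 14.** *Assume (i)–(iv). Suppose that $M$, $C$, $A$ and $f$ are semialgebraic, and let $d=\dim M$. Then every matrix $a$ outside a semialgebraic set of dimension less than $mn$ has the following properties.*

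(a) *There is a relatively closed semialgebraic set $Z\subset M$, with $\dim Z\le d-m$, such that $S^a$ has a continuous selection on $M\setminus Z$. In particular, if $d<m$, it has one on all of $M$.*

(b) *There is a semialgebraic set $M_1\subset M$, with $\dim M_1\le d-1$, such that $S^a_+(\bar\mu)$ is dense in $S^a(\bar\mu)$ for every $\bar\mu\in M\setminus M_1$. For such $\bar\mu$ and every $\bar x\in S^a_+(\bar\mu)$, the set $Z$ and the selection can be chosen so that $\bar\mu\notin Z$ and the selection takes the value $\bar x$ at $\bar\mu$.*

*Proof. Step 1: A dimension bound.* Fix $\mu$. We show that the set of $(\xi,a)\in\Omega\times\mathbb R^{m\times n}$ for which $(\mu,\xi)$ is not regular for $f^a$ has dimension at most $mn$.

Put $\Phi(x,y)=(f(x,y,\mu),y-x)\in\mathbb R^{m+n}$. For $q=(\xi,v)\in\Omega\times X$, let $T(q)$ be the solution set of the scalar bifunction $q\cdot\Phi$ on $A(\mu)$. Thus $S^a_\xi(\mu)=T(\xi,a^\top\xi)$. Define
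$$V(q)=\operatorname{span}\{\Phi(x,y):x,y\in T(q)\},\qquad Q_l=\{q:\dim V(q)=l\}.$$

On $Q_l$, choose semialgebraic maps $x_i(q),y_i(q)\in T(q)$, $1\le i\le l$, such that the vectors $\Phi(x_i(q),y_i(q))$ form a basis of $V(q)$. Divide $Q_l$ into finitely many $C^1$ manifolds on which these maps are continuous. For $q,q'$ in one such manifold, Lemma 2 gives
$$q\cdot\Phi(x_i(q),y_i(q'))\ge0\ge q'\cdot\Phi(x_i(q),y_i(q')).$$
Subtract, divide by $|q'-q|$, and let $q'\to q$ from both sides along a $C^1$ curve. We find that the tangent space at $q$ is orthogonal to $V(q)$. Hence $\dim Q_l\le m+n-l$.

Suppose that regularity fails at $(\xi,a)$ for the points $x\ne z$. Since $\xi\in\Omega$ and $\xi\cdot f^a(x,z,\mu)\ge0$, the inclusion $f^a(x,z,\mu)\in-C$ forces $f^a(x,z,\mu)=0$. So for $q=(\xi,a^\top\xi)$ there is $(w,u)\in V(q)$ with $|u|=1$ and $w+au=0$.

For $q=(\xi,v)\in Q_l$, the vectors $(w,u)\in V(q)$ with $|u|=1$ form a set of dimension at most $l-1$. For each of them, the equations $a^\top\xi=v$ and $au=-w$ define either the empty set or an affine space of dimension $(m-1)(n-1)$. The total dimension is at most
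$$(m+n-l)+(l-1)+(m-1)(n-1)=mn.$$

*Step 2: Selections.* By Step 1, the nonregular triples $(\mu,\xi,a)$ with $\xi\in\Omega$ form a semialgebraic set of dimension at most $d+mn$. For $a$ outside a semialgebraic set of dimension less than $mn$, the nonregular pairs in $M\times\Omega$ therefore have dimension at most $d$. So does their closure $\Sigma$ in $M\times\Omega$.

The set $\Sigma$ is invariant under positive scaling of $\xi$, so its projection $M_1$ to $M$ has dimension at most $d-1$. Moreover, for a dense set of $\xi\in\Omega$, the relatively closed set $Z_\xi=\{\mu:(\mu,\xi)\in\Sigma\}$ has dimension at most $d-m$.

Let $\bar\mu\in M\setminus M_1$, $\bar\xi\in\Omega$ and $\bar x\in S^a_{\bar\xi}(\bar\mu)$. Such points exist by Lemma 2. Let $\varrho(\mu,\xi)$ be the distance from $(\mu,\xi)$ to $\Sigma\cup(M\times\partial C^*)$. Choose $\xi'$ in the dense set above with $|\xi'-\bar\xi|<\varrho(\bar\mu,\bar\xi)/2$. Put
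$$Z=Z_{\xi'},\qquad U=\{(\mu,\xi):|\xi-\xi'|<\varrho(\mu,\xi')\}.$$
The set $U$ contains $(\bar\mu,\bar\xi)$ and satisfies the assumptions of Theorem 10 for $f^a$. For $\mu\notin Z$, define
$$\xi(\mu)=\xi'+\frac{\varrho(\mu,\xi')}{\varrho(\bar\mu,\xi')}(\bar\xi-\xi'),$$
so that $(\mu,\xi(\mu))\in U$. The last component of $\Psi(\mu,\xi(\mu),\operatorname{proj}_{A(\mu)}\bar x)$ is a continuous selection on $M\setminus Z$. Its value at $\bar\mu$ is $\bar x$.

*Step 3: Density.* Fix $\mu$, let $a$ be any matrix, and let $x\in S^a_\xi(\mu)$ with $\xi\in C^*\setminus\{0\}$. For $\beta>0$, choose $\xi'\in\Omega$ with $|\xi'-\xi|\le\beta$ and $\xi'\cdot f^a(x,\cdot,\mu)\ge-\beta^3$ on $A(\mu)$. Let $z\in A(\mu)$ solve
$$\xi'\cdot f^a(z,y,\mu)+\beta(z-x)\cdot(y-z)\ge0\qquad\forall y\in A(\mu).$$
Taking $y=x$ and using monotonicity gives $|z-x|\le\beta$. Also $z\in S^{a'}_+(\mu)$, where
$$a'=a+\beta\,\xi'(z-x)^\top/|\xi'|^2.$$
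As $\beta\to0$, we have $(a',z)\to(a,x)$. Thus $S^a(\mu)=\operatorname{cl}S^a_+(\mu)$ whenever the mapping $a\mapsto\operatorname{cl}S_+^a(\mu)$ is outer semicontinuous at $a$.

By Lemma 6(c) and (d), the pairs $(\mu,a)$ at which this equality fails form a semialgebraic set of dimension less than $d+mn$. After enlarging the exceptional set of matrices, its fibre over $a$ has dimension at most $d-1$. Add this fibre to $M_1$. ∎

The following examples show that the codimension is optimal, and that neither monotonicity nor semialgebraicity can be omitted.

*Example 15.* Let $d\ge m$, $M=\mathbb R^d$ and $A(\mu)=[0,1]$. Put $f(x,y,\mu)=(y-x)\mu'$, where $\mu'$ consists of the first $m$ coordinates of $\mu$. Then $S^a(\mu)=\{0\}$ if $\mu'+a\in\operatorname{int}C$, and $S^a(\mu)=\{1\}$ if $\mu'+a\in-\operatorname{int}C$. For every $C$ and every $a$, the set $Z$ must therefore contain $\{\mu:\mu'=-a\}$. This set has dimension $d-m$.

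*Example 16.* Let $C=\mathbb R^m_+$ with $m\ge2$, $M=\mathbb R$ and $A(\mu)=[-1,1]$. Put
$$f(x,y,\mu)=(\mu-x)(y-x)(1,\dots,1).$$
All assumptions of Theorem 14 hold except (iii). We have $S^a(\mu)=\{1\}$ for large negative $\mu$ and $S^a(\mu)=\{-1\}$ for large positive $\mu$. An interior solution satisfies $\mu+\min_ia_i\le x\le\mu+\max_ia_i$.

A continuous selection would take the value $1/2$ and later the value $-1/2$. This requires $\max_ia_i-\min_ia_i>1$. Hence there is no continuous selection for any small $a$.

*Example 17.* Let $\psi:[0,1]\to[0,1]$ be Lipschitz, nondecreasing, onto, and locally constant on a dense open set. The normalized distribution function of a Cantor set of positive measure is an example. Let $\varphi$ be a primitive of $\psi$. Take $n=m\ge2$, $C=\mathbb R^m_+$, $M=(1/4,3/4)$ and $A(\mu)=[0,1]^m$. With $\mathbf 1=(1,\dots,1)$, put
$$f(x,y,\mu)=\sum_{j=1}^m\bigl(\varphi(y_j)-\varphi(x_j)-\mu(y_j-x_j)\bigr)\mathbf 1.$$
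Conditions (i)–(iv) hold. If all $|a_{ij}|<1/4$, every $x\in S^a(\mu)$ satisfies
$$(\psi(x_1),\dots,\psi(x_m))=\mu\mathbf 1-a^\top\xi$$
for some $\xi$ in the unit simplex.

Suppose that $x(\cdot)$ is a continuous selection on an interval. On any subinterval, $x_j(\cdot)$ is either constant or enters the open set where $\psi$ is locally constant. Treating the coordinates in turn, we find an interval on which the left side is constant. Hence $\mathbf 1=a^\top\zeta$ for some $\zeta$ with $\sum_i\zeta_i=0$. This fails for almost every $a$. So for almost every small $a$ there is no continuous selection on any interval.

## 4. Vector Optimization Problem

Let $K\subset X$ be nonempty, compact and convex. For a $C$-convex mapping $g$, write $S(g)$ for the set of weakly efficient solutions on $K$. It is the solution set of the bifunction $g(y)-g(x)$. Call $x\in K$ *strictly efficient* if $g(z)-g(x)\notin-C$ for every $z\in K\setminus\{x\}$.

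If $x$ minimizes $\xi\cdot g$ and $g(z)\in g(x)-C$, then $z$ also minimizes $\xi\cdot g$. Condition (v) therefore says that every weakly efficient solution is strictly efficient. In this special case, a retraction can also be obtained by the classical device of minimizing $\max_{\xi\in B_e^*}\xi\cdot(g(\cdot)-g(x))$; compare [10, 11]. The main content of the next theorem is the converse.

**Theorem 18.** *Let $g:X\to Y$ be $C$-convex. The following statements are equivalent:*

(a) *every point of $S(g)$ is strictly efficient;*

(b) *whenever continuous $C$-strictly convex mappings $g_k:K\to Y$ converge uniformly to $g$ on $K$, there are retractions of $K$ onto $S(g_k)$ that converge uniformly to a retraction onto $S(g)$.*

*Proof.* The mapping $g$ is Lipschitz on $K$, because $\xi\cdot g$ is a finite convex function on $X$ for every $\xi\in C^*$. The implication (a)⇒(b) follows from Remark 5 and Theorem 11, with $M=\{0\}\cup\{1/k:k\ge1\}$.

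Assume (b), and suppose that $x\in S(g)$, $z\in K\setminus\{x\}$ and $g(z)\in g(x)-C$. Put $J=[x,z]$, $u=(z-x)/|z-x|$ and $y'=(x+z)/2$. Then $g(J)\subset g(x)-C$. By Lemma 3, all points of $J$ minimize $\xi\cdot g$ on $K$ for some $\xi\in B_e^*$. For $p\in X$, let $\bar p$ be its orthogonal projection onto the line through $J$, and put $w(p)=p-\bar p$.

*Step 1: Moving parallel to $J$.* Let
$$\Gamma=\{(p,v):p\in K,\ v\in g(p)+C\},\qquad o=(y',g(x)),$$
and let $V=\mathbb Ru\times\operatorname{span}(g(x)-g(J))$.

For $p\in J$, convexity at the midpoint $y'$ of $p$ and $2y'-p$ gives $g(y')\in\frac12(g(p)+g(x))-C$. Hence $o\pm\frac12(0,g(x)-g(p))\in\Gamma$. The points $(x,g(x))$ and $(z,g(x))$ also belong to $\Gamma$. So the closed convex set $\Gamma$ contains a neighborhood of $o$ in $o+V$, and its tangent cone $T$ at $o$ satisfies $T+V=T$.

Choose $y$ in the relative interior of $J$, close to $x$, and choose $R,\ell>0$ so that every $p\in\mathbb B(y,R)$ satisfies
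$$\bar p\in J,\qquad(y',2g(\bar p)-g(x))\in\Gamma,\qquad(y'-p)\cdot u\ge2\ell.$$

Let $p\in K\cap\mathbb B(y,R)$ with $|w(p)|\le\delta$. The vector $t=(w(p),g(p)-g(\bar p))$ lies in $T+V=T$ and has norm $O(\delta)$. In finite dimensions, the distance from $o+t'$ to $\Gamma$, divided by $|t'|$, tends to $0$ uniformly as $t'\to0$ in $T$. Apply this to $t'=2t$, and average with the point $(y',2g(\bar p)-g(x))\in\Gamma$. The average of these two points is $(y'+w(p),g(p))$.

Consequently, there is a function $\vartheta$ with $\vartheta(\delta)/\delta\to0$ such that, for each such $p$, some $p'\in K$ satisfies
$$|p'-y'-w(p)|\le\vartheta(\delta),\qquad g(p')\in g(p)+\vartheta(\delta)e-C.\tag{12}$$

*Step 2: Two perturbations.* Let $\Delta=\operatorname{diam}K$. For $\lambda,\delta>0$, put $\varepsilon=\lambda\delta/(2\Delta)$ and
$$h(p)=\lambda|w(p)|-\varepsilon\,(p-y)\cdot u.$$
Define
$$g^1(p)=g(p)+\bigl(h(p)+\delta^2|p-y|^2\bigr)e,\qquad g^2(p)=g(p)+\bigl(\max\{h(p),0\}+\delta^2|p-y|^2\bigr)e.$$
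Both mappings are $C$-strictly convex. The point $y$ minimizes $\xi\cdot g^2$, so $y\in S(g^2)$.

At points of $K$ with $|w|\ge\delta$ we have $h>0$, so $g^1=g^2$ nearby. Weak efficiency is a local property for $C$-convex mappings. Therefore
$$S(g^1)\cap\{|w|\ge\delta\}=S(g^2)\cap\{|w|\ge\delta\}.\tag{13}$$

For $p,p'$ as in (12), with $\vartheta(\delta)\le\ell$, we have
$$g^1(p')-g^1(p)\in\bigl((1+\lambda)\vartheta(\delta)+\delta^2\Delta^2-\varepsilon\ell\bigr)e-C.$$
For fixed $\lambda$ and small $\delta$, the coefficient of $e$ is negative. Then
$$S(g^1)\cap\mathbb B(y,R)\subset\{|w|>\delta\}.\tag{14}$$

*Step 3: The contradiction.* Take $\lambda_k=1/k$, and choose $\delta_k\to0$ so that (14) holds. The resulting sequences $g^1_k$ and $g^2_k$ converge uniformly to $g$ on $K$.

By (b) for the first sequence, there are $p_k\in S(g^1_k)$ with $p_k\to y$. For large $k$, (14) and (13) give $|w(p_k)|>\delta_k$ and $p_k\in S(g^2_k)$.

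Let $r_k$ be the retractions given by (b) for the second sequence. Then $r_k([y,p_k])$ is a path in $S(g^2_k)$ from $y$ to $p_k$. By uniform convergence, it lies in $\mathbb B(y,R)$ for large $k$. Since $w(y)=0$, this path contains a point with $|w|=\delta_k$. By (13), that point belongs to $S(g_k^1)$, contrary to (14). ∎

## 5. Conclusions

For finite-dimensional problems satisfying (i)–(iv), the absence of domination inside each scalarized solution set yields a jointly continuous retraction onto the whole solution set. Uniqueness and continuity of the scalarized solutions are not needed. For semialgebraic problems with $m$ criteria, a generic linear perturbation confines the unavoidable jumps of a solution to codimension at least $m$, and this bound cannot be improved. Necessity of the domination condition has been proved only for vector optimization, in the sense of Theorem 18. Our proofs use finite dimensionality, and we make no claim about infinite-dimensional spaces.
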